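# On the Complexity of Learning Lexicographic Strategies When the Best Cues Come Last

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographic strategy compares two objects by the first cue on which they differ. Finding the most accurate cue order is known to be NP-hard for arbitrary data. We consider data that really are lexicographic: under some unknown order of the $n$ cues, the first discriminating cue gives the correct answer with a probability that depends only on that cue, its validity. If the validities decrease along the order, a greedy method learns a nearly optimal strategy.

We show that a single increase makes learning intractable, assuming that Goldreich's local pseudorandom generators achieve every polynomial stretch. Fix a rational $v\in[1/2,1)$ and $\gamma\in(0,1)$. Let the early cues have validity $v$ and all later cues validity 1. Then no polynomial-time algorithm comes within $2^{-(\log n)^\gamma}$ of the optimal accuracy for every distribution of pairs, whatever kind of hypothesis it outputs.

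Under the same assumption, the probabilistic decision lists of Kearns and Schapire are not distribution-free learnable in polynomial time, and neither are mixtures of two error-free lexicographic strategies with cue inversion. For algorithms restricted to statistical queries, the lower bound needs no assumption. In contrast, all validity patterns become efficiently learnable when every pair is judged twice.

**Keywords:** bounded rationality, lexicographic strategy, probabilistic decision list, hardness of learning, local pseudorandom generator, statistical query

# 1 Introduction

The take-the-best heuristic of Gigerenzer and Goldstein (1996) decides which of two objects is larger by inspecting binary cues in order and stopping at the first one that discriminates. Applying such a lexicographic strategy is easy. The difficulty lies in learning the order.

Schmitt and Martignon (2006) proved that finding the order with the fewest incorrect comparisons is NP-hard, even up to any constant factor. They asked which natural restrictions make the problem tractable. Their result leaves two possibilities open. Learning might be easy when a lexicographic strategy actually describes the environment. It might also be easy for a learner that may predict by other means than a cue order. Under a standard cryptographic assumption, we show that learning remains hard even when both concessions are made.

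## 1.1 Lexicographic Environments

In a *lexicographic environment*, pairs of objects come from an arbitrary distribution, and the cues have a hidden order. The first cue that discriminates a pair points to the larger object with a probability $\nu\ge 1/2$ that depends only on this cue. This number is the validity of the cue conditional on the earlier cues not discriminating (see Martignon and Hoffrage, 2002).

Such an environment is ideal for one-reason decision making. Once the first discriminating cue is known, the others carry no further information. No decision rule is more accurate than the lexicographic strategy with the hidden order.

## 1.2 Validity and Complexity

The name take-the-best suggests that the most valid cues come first. In that case a greedy method of Kearns and Schapire (1994) finds a nearly optimal order.

We study the simplest departure from this pattern. In a *two-stage* environment, the cues at the beginning of the order have a common validity $v<1$, for instance $0.99$, and all remaining cues are infallible. Our main result, Theorem 5, states that such environments cannot be learned in polynomial time if local pseudorandom generators of every polynomial stretch exist. The optimal accuracy can be at least $v+2^{-(\log n)^\gamma}$, and yet no efficient learner can guarantee $v+n^{-C}$. Here $\gamma>0$ may be arbitrarily small and $C$ arbitrarily large.

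Take-the-best and the greedy algorithms of Schmitt and Martignon use the data only through frequencies. Theorem 8 proves the same lower bound, without any assumption, for every method that uses polynomially many frequencies of inverse-polynomial precision.

These results have two limitations. The gap in accuracy exceeds every inverse polynomial, but it is not constant. Also, the hard distributions of pairs do not arise from drawing two objects independently.

## 1.3 Learning Probabilistic Decision Lists

A probabilistic decision list is a decision list (Rivest, 1987) in which each rule gives the probability of a positive label. Kearns and Schapire (1994) showed how to learn such lists under every distribution when the probabilities are suitably ordered, for instance decreasing. Aiello and Mihail (1991) allowed arbitrary probabilities but required the uniform distribution. To our knowledge, the case with neither restriction has remained open.

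Corollary 6 settles it negatively under the assumption of Theorem 5. Three probability values, $0$, $v$, and $1$, suffice.

## 1.4 Related Work

Feldman et al. (2012) proved that weak agnostic learning of decision lists is NP-hard even with halfspaces as hypotheses. For unrestricted hypotheses, agnostic learning of conjunctions is hard under the assumption used here (Daniely and Vardi, 2021). In both results, the label probabilities need not be described by any list.

Lower bounds are also known for bounded, or Massart, noise: for statistical queries (Chen et al., 2020) and, for halfspaces, under lattice assumptions (Diakonikolas et al., 2022). There the noise rate may be an arbitrary bounded function of the instance. In our setting it takes two values and is determined by the rule that fires. With only one noise rate, decision lists are efficiently learnable (Kearns, 1998).

Several of our tools are adapted from earlier work.

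- Lemma 2 is a dual form of the fact that OR has unbounded approximate degree (Nisan and Szegedy, 1994).
- Lemma 3 is a dual form of Beigel's (1994) lower bound for the ODD-MAX-BIT function. Thaler (2016) builds such dual objects by a similar sequence of corrections.
- Reading hidden bits through random addresses is familiar from the pattern matrix method (Sherstov, 2011) and from planted satisfiability (Feldman et al., 2018).
- Using a learner as a distinguisher follows Daniely et al. (2014) and Daniely and Vardi (2021).

The new step is to make the label probabilities exactly those of a list. Earlier reductions from local generators let the target concept evaluate the generator's predicate. A single cue cannot do this unless there are more cues than the generator has outputs. We instead read the hidden bits correctly only on a rare event. We then add examples that provably avoid this event and that cancel the effect of all incorrect readings. The first stage of cues absorbs these examples.

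## 1.5 Outline

Section 2 gives definitions and states the assumption. Section 3 constructs two-stage environments from hidden tables. Section 4 proves the main theorem, and Section 5 its unconditional counterpart for statistical queries. Section 6 presents two cases in which a greedy method succeeds. Sections 7 and 8 contain open questions and conclusions.

# 2 Lexicographic Environments

## 2.1 Definitions

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ for an indicator. Logarithms are binary.

A *profile* is a vector in $\{0,1\}^n$, and its components are the *cues*. Let $\pi$ be a permutation of $[n]$. The *deciding cue* of two distinct profiles $a,b$ is the first $c$ among $\pi(1),\dots,\pi(n)$ with $a_c\ne b_c$. The lexicographic strategy outputs
$$S_\pi(a,b)=b_c-a_c\in\{-1,1\},$$
where 1 means that $b$ is the larger object.

A *lexicographic environment* consists of a distribution on pairs of distinct profiles, a permutation $\pi$, and validities $\nu(c)\in[1/2,1]$. An *example* $(a,b,y)$ is generated by drawing a pair and finding its deciding cue $c$. The label $y$ equals $S_\pi(a,b)$ with probability $\nu(c)$, and $-S_\pi(a,b)$ otherwise.

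The *accuracy* of a rule $h$ is $\Pr[h(a,b)=y]$. The largest accuracy, denoted by $\mathrm{opt}$, is attained by $S_\pi$. A *learner* is a randomized algorithm that receives independent examples and outputs a rule in the form of a Boolean circuit.

An environment is *descending* if $\nu(\pi(1))\ge\dots\ge\nu(\pi(n))$. It is *two-stage with parameter $v$* if the cues in an initial segment of $\pi$ have validity $v$ and all others have validity 1. In the latter case,
$$\mathrm{opt}=v+(1-v)\Pr[\text{the deciding cue lies in the second stage}].\tag{1}$$

There are only $n!$ strategies, so $O(n\log n/\varepsilon^2)$ examples suffice to find one of accuracy at least $\mathrm{opt}-\varepsilon$. The obstacle studied below is therefore computational.

## 2.2 Environments and Decision Lists

A *probabilistic decision list* is a sequence of pairs, each consisting of a Boolean literal and a probability, followed by a default probability. An instance is labeled 1 with the probability attached to its first true literal, or with the default probability if there is none.

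**Proposition 1.** *The labels of a lexicographic environment follow a probabilistic decision list over the $2n$ attributes $\mathbf 1[a_c<b_c]$ and $\mathbf 1[a_c>b_c]$. The labels of a two-stage environment with parameter $v$ also follow a mixture, with weights $v$ and $1-v$, of two error-free lexicographic strategies with cue inversion.*

*Proof.* List the two attributes of each cue $c$ in the order $\pi$, with probabilities $\nu(c)$ and $1-\nu(c)$. For the mixture, take $S_\pi$ and the strategy obtained from it by inverting the first-stage cues. □

## 2.3 Local Pseudorandom Generators

Let $P:\{0,1\}^d\to\{0,1\}$ be a predicate. Consider a sequence of *entries*, each consisting of an ordered tuple of $d$ distinct elements of $[N]$ and an *output* bit. The tuples are independent and uniform.

- In a *random* sequence, the outputs are independent fair bits.
- In a *planted* sequence, a secret $s\in\{0,1\}^N$ is drawn uniformly, and the tuple $(j_1,\dots,j_d)$ has output $P(s_{j_1},\dots,s_{j_d})$.

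**Local Generator Assumption.** *For every integer $\kappa\ge2$ there are $d$ and $P$ such that no randomized polynomial-time algorithm distinguishes planted from random sequences of $N^\kappa$ entries with advantage greater than $1/3$ for all sufficiently large $N$.*

The construction is due to Goldreich (2000). Applebaum and Lovett (2018) analyze candidate predicates. The assumption is the one used by Daniely and Vardi (2021).

# 3 Environments Built from Hidden Tables

For $U\subseteq[L]$ let $\chi_U(x)=(-1)^{\sum_{\ell\in U}x_\ell}$. Every real function on $\{0,1\}^L$ has a unique expansion $f=\sum_U\hat f(U)\chi_U$. We call $f$ *$\Delta$-free* if $\hat f(U)=0$ whenever $|U|\le\Delta$. In particular, such a function has mean zero.

We first construct a $\Delta$-free function whose sign is given by a decision list, except where its value is tiny.

**Lemma 2.** *For every $\Delta\ge1$ there are $t$ and a $\Delta$-free function $\omega:\{0,1\}^t\to\mathbb Q$ with $\omega(0)=1$ such that*
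$$\sum_{e\ne0}\max\{\omega(e),0\}\le\frac12,\qquad \sum_{e\ne0}\max\{-\omega(e),0\}\le\frac32.$$

*Proof.* Let $q_r=16^{r-\Delta}$ for $r=0,\dots,\Delta$. By Lagrange interpolation, every polynomial $f$ of degree at most $\Delta$ satisfies
$$f(0)=\sum_r\alpha_rf(q_r),\qquad \alpha_r=\prod_{k\ne r}\frac{q_k}{q_k-q_r}.$$
The factors with $k>r$ are positive and have product at most $15/14$. Each factor with $k<r$ has absolute value at most $1/15$. Hence $0<\alpha_0\le15/14$ and $\sum_{r\ge1}|\alpha_r|<1/10$.

Choose $t$ with $(1-q_0)^t\le1/4$. Let $\mu_q$ be the distribution of $t$ independent bits of mean $q$, and put
$$\omega'=\mu_0-\sum_r\alpha_r\mu_{q_r}.$$
The mean of $\chi_U$ under $\mu_q$ is $(1-2q)^{|U|}$, so $\omega'$ is $\Delta$-free. Moreover $\omega'(0)>1/2$, and the positive values of $\omega'$ away from 0 sum to less than $1/10$.

Thus $\omega=\omega'/\omega'(0)$ satisfies the first inequality. The second follows because the values of $\omega$ sum to zero. □

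Fix integers $w,B\ge2$. A *block* consists of $w$ rows of $B$ bits. A *selection* picks one position in each row. Number the $T=B^w$ selections from 0 to $T-1$.

The *level* of a block is the least $j$ such that all bits of selection $j$ equal 1. If there is no such $j$, the level is $T$. The block $o_j$ that has ones exactly in selection $j$ has level $j$.

Let $M=twB$ and regard $z\in\{0,1\}^M$ as $t$ blocks. The level of $z$ is the minimum level of its blocks.

**Lemma 3.** *There is a $\Delta$-free function $\psi:\{0,1\}^M\to\mathbb Q$ with $|\psi(0)|=1/3$ such that, for every $z$ of level $j$,*

1. *$|\psi(z)|\le2^{j-T}$;*
2. *$(-1)^j\psi(z)\ge0$ if $j\ge1$.*

*For fixed $\Delta$, it can be computed in time polynomial in $2^M$ and $T$.*

*Proof.* Let $u$ have level $j\ge1$. For $e\in\{0,1\}^t$, obtain $u^e$ from $u$ by replacing block $i$ with $o_{j-1}$ whenever $e_i=1$. Then $u^0=u$, and every other $u^e$ has level $j-1$. Define
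$$\omega_u(z)=\sum_e\omega(e)\,\mathbf 1[z=u^e].$$
For $|U|\le\Delta$, the function $e\mapsto\chi_U(u^e)$ depends on at most $\Delta$ coordinates. Therefore $\omega_u$ is $\Delta$-free.

We build $\psi$ in rounds $T,T-1,\dots,1$. The zero vector has level $T$, and round $T$ sets $\psi=(-1)^T\omega_0/3$. In round $j<T$, for each $u$ of level $j$ with $(-1)^j\psi(u)<0$, add $(-1)^j|\psi(u)|\,\omega_u$ to $\psi$. This sets $\psi(u)$ to zero and otherwise changes only values at level $j-1$. Property 2 follows, and $\psi$ remains $\Delta$-free.

Let $m_j$ be the sum of the absolute coefficients used in round $j$, so that $m_T=1/3$. A contribution of round $j$ to level $j-1$ has the wrong sign exactly when $\omega(e)>0$. Lemma 2 gives $m_{j-1}\le m_j/2$, and hence $m_j\le2^{j-T}/3$.

After round $j$, every value at level $j-1$ has absolute value at most $3m_j/2\le2^{j-1-T}$. Later rounds can only replace such a value by zero. This proves property 1. □

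For $y\in\{-1,1\}$ put $\varphi_y=\max\{y\psi,0\}$. Thus $\varphi_1-\varphi_{-1}=\psi$. For a parameter $v\in[1/2,1)$ put $v_1=v$ and $v_{-1}=1-v$.

Extend $z$ to a vector $x=(z,g)\in\{0,1\}^L$, where $L>M$. The bits of $g$ are called *gates*. We fix a pattern $g^*$ and call $x$ *open* if $g=g^*$. A pair of nonnegative functions $H_1,H_{-1}$ on $\{0,1\}^L$ is *admissible* if
$$H_y(x)=\varphi_y(z)\ \text{ for open }x,\qquad H_1(x)=H_{-1}(x)\ \text{ for all other }x.$$

The learner will not see $x$. Each position $\ell\in[L]$ has a hidden *table* of $\lambda$ bits. An *address* $i\in[\lambda]^L$ determines the vector $x(i)$ whose $\ell$-th bit is entry $i_\ell$ of table $\ell$. An admissible pair defines the distribution
$$\Pr[i,y]=\frac{v_yH_y(x(i))}{\lambda^LZ},\qquad Z=\mathbb E_i\Big[\sum_yv_yH_y(x(i))\Big],\tag{2}$$
where the expectation is over a uniform address.

**Lemma 4.** *There is a map from addresses to pairs of profiles with $n$ cues, where $\lambda\le n\le(L+tT+1)\lambda^w$. It is computable in time polynomial in $n$ without knowledge of the tables, and it has the following property.*

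*Suppose that the fraction of ones in every table lies in $[1/4,3/4]$, and that $H_1,H_{-1}$ is admissible. Then the image of (2) is within total variation distance $2^{-T}/Z$ of a two-stage environment with parameter $v$ and*
$$\mathrm{opt}\ge v+\frac{(1-v)^2}{3\cdot4^LZ}.$$

*Proof.* Consider the following ordered list of signed *tests* on $x$.

1. For each gate, there is a test of sign 1 that fires if the gate differs from $g^*$.
2. For $j=0,\dots,T-1$ and each block, there is a test of sign $(-1)^j$ that fires if selection $j$ of this block consists of ones.
3. The last test has sign $(-1)^T$, reads no position, and always fires.

Each test reads at most $w$ positions. Introduce one cue for every test and every choice of indices in $[\lambda]$ for the positions that the test reads.

An address *activates*, for each test, the one cue whose indices agree with it. Set $(a_c,b_c)=(0,1)$ for active cues of sign 1, $(1,0)$ for active cues of sign $-1$, and $(0,0)$ for inactive cues. This defines the map. The cue of the last test is always active, so $a\ne b$.

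Call a cue *genuine* if its test fires on the table entries named by its indices. Let $\pi$ list the genuine cues in the order of their tests, followed by all other cues. The deciding cue at address $i$ then belongs to the first test that fires on $x(i)$. Let the first stage consist of the genuine gate cues.

If $x(i)$ is not open, a first-stage cue decides and predicts 1. Admissibility gives $\Pr[y=1\mid i]=v$.

If $x(i)$ is open and $z$ has level $j$, a second-stage cue decides and predicts $(-1)^j$. For $j\ge1$, Lemma 3 shows that this prediction is correct with probability 1. The open addresses of level 0 have total probability at most $2^{-T}/Z$. Setting their labels to 1 produces a two-stage environment.

Finally, a uniform address yields $x(i)=(0,g^*)$ with probability at least $4^{-L}$. Under (2), this event has probability at least $(1-v)/(3\cdot4^LZ)$. Now apply (1). □

# 4 Complexity of Learning Two-Stage Environments

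We can now prove the main result. The reduction samples from (2) for a suitable admissible pair, with the generator's secret serving as the tables.

**Theorem 5.** *Suppose that the Local Generator Assumption holds. Fix a rational $v\in[1/2,1)$, a constant $\gamma\in(0,1)$, and an integer $C\ge1$. Then no polynomial-time learner has the following property for all sufficiently large $n$: in every two-stage environment with $n$ cues, parameter $v$, and*
$$\mathrm{opt}\ge v+2^{-(\log n)^\gamma},$$
*it outputs, with probability at least $2/3$, a rule of accuracy at least $v+n^{-C}$.*

*Proof.* Assume that such a learner runs in time $n^{C'}$, where $C'\ge2C+1$ is an integer. Set
$$w=\lceil4/\gamma\rceil,\qquad \kappa=(w+1)C'+4.$$
We construct a distinguisher for sequences of $N^\kappa$ entries, for every $d$ and $P$. It is essential that $\kappa$ does not depend on $d$. Constants in $O$-notation may depend on all fixed parameters, including $P$.

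If $P$ does not take the values 0 and 1 equally often, the fraction of ones among the outputs already distinguishes. So assume that $P$ is balanced. After reordering its arguments, there is $u^*\in\{0,1\}^{d-1}$ with
$$P(0,u^*)\ne P(1,u^*).$$

Apply Section 3 with $\Delta=2d^2$ and $B=\lceil(\log N)^{\gamma/2}\rceil$. Then $T\ge(\log N)^2$ and $M=O(B)$.

For each $\ell\in[M]$, introduce a *group* $g_\ell$ of $5d-1$ gates. The bit $z_\ell$ and the group $g_\ell$ together form *zone* $\ell$. Thus $L=5dM=O(B)$. In the open pattern, every group equals
$$p^*=(u^*,0^{2d},1^{2d}).$$

A *probe* is an ordered $d$-tuple of distinct positions of a group, where the first entry may instead be the constant 0. Its value on a pattern is $P$ applied to the bits that it reads.

**Claim 1.** *For every group pattern $p\ne p^*$, some probe has different values on $p$ and $p^*$.*

Among the positions where $p^*$ is 0, choose $d$ on which $p$ has a common value $\beta_0$. Among those where $p^*$ is 1, choose $d$ on which $p$ has a common value $\beta_1$. For every $u\in\{0,1\}^d$, the chosen positions provide a probe that reads $u$ on $p^*$ and $(\beta_{u_1},\dots,\beta_{u_d})$ on $p$. There are three cases.

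- If $\beta_0=\beta_1$, the string read on $p$ does not depend on $u$. Since $P$ is not constant, some $u$ works.
- If $(\beta_0,\beta_1)=(0,1)$, the patterns agree on the chosen positions. Take a position where they differ as the first entry, and let the other entries read $u^*$.
- If $(\beta_0,\beta_1)=(1,0)$, the two strings are complementary. We are done unless $P(u)=P(\bar u)$ for all $u$. In that event, take the constant 0 as the first entry and let the others read $u^*$ on $p^*$. The value on $p$ is then $P(0,\overline{u^*})=P(1,u^*)\ne P(0,u^*)$.

This proves the claim.

Fix such a probe for each $p\ne p^*$. For $k\in[M]$, let $I_{k,p}(x)$ be 1 if its value on $g_k$ differs from its value on $p^*$, and 0 otherwise. Thus $I_{k,p}$ vanishes on open vectors and equals 1 when $g_k=p$.

Define the *reading* $\tilde z=\tilde z(x)$ by
$$\tilde z_\ell=P(z_\ell,\text{first }d-1\text{ bits of }g_\ell)\oplus P(0,u^*).$$
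If $g_\ell=p^*$, then $\tilde z_\ell=z_\ell$. To correct the other readings, define
$$F_{k,p}(x)=\psi(\tilde z)\,\mathbf 1[g_k=p]\prod_{\ell<k}\mathbf 1[g_\ell=p^*]\qquad(k\in[M],\ p\ne p^*).$$

Let $U_0\subseteq[d]$ be an inclusion-minimal set on which $(-1)^P$ has a nonzero Fourier coefficient, and call this coefficient $\theta$. Since $P$ is balanced, $d_0=|U_0|\ge1$. Put $\Lambda=(2/|\theta|)^L$ and
$$H_y(x)=\varphi_y(\tilde z)+\sum_{k,p}I_{k,p}(x)\big(\Lambda+\mathbf 1[y=-1]\,F_{k,p}(x)\big).\tag{3}$$
This sum has $J=1+M(2^{5d-1}-1)=O(B)$ terms, each with values in $[0,2\Lambda]$.

**Claim 2.** *The pair (3) is admissible. Moreover, if $\widehat{F_{k,p}}(U)\ne0$, then $U$ contains at least $\Delta$ positions outside zone $k$.*

On open vectors, all $I_{k,p}$ vanish and $\tilde z=z$. Hence $H_y=\varphi_y(z)$.

On any other vector, let $k$ be the first group that differs from $p^*$, and let $p=g_k$. Then $I_{k,p}=1$ and $F_{k,p}=\psi(\tilde z)$, while all other correction functions vanish. Therefore
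$$H_{-1}(x)-H_1(x)=\varphi_{-1}(\tilde z)-\varphi_1(\tilde z)+\psi(\tilde z)=0.$$

For the second assertion, expand
$$\psi(\tilde z)=\sum_{|V|>\Delta}\hat\psi(V)\prod_{\ell\in V}(-1)^{\tilde z_\ell}.$$
Each $V$ contributes to $F_{k,p}$ a product of functions of the separate zones. For $\ell\in V$ with $\ell>k$, the factor is $(-1)^{\tilde z_\ell}$, which has mean zero because $P$ is balanced. For $\ell\in V$ with $\ell<k$, the factor is $(-1)^{z_\ell}\mathbf 1[g_\ell=p^*]$, which also has mean zero. Every set in the Fourier support of this product therefore meets every zone in $V\setminus\{k\}$. There are at least $\Delta$ such zones, which proves the claim.

*The tables.* Let $\lambda=2\lfloor N/(\log N)^3\rfloor$. Among the $N$ variables of the generator, reserve $L$ disjoint tables of length $\lambda$. Reserve also $d$ disjoint regions, each of length $\lambda\lceil\log N\rceil$. For large $N$, at least $N/2$ variables remain.

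A *setting* chooses an interval of length $\lambda$ in each region, called an *auxiliary table*. It also chooses one of the remaining variables, called the *zero variable*. There are at most $N^{d+1}$ settings. A setting is *good* for a secret if every auxiliary table contains exactly $\lambda/2$ ones and the zero variable has value 0.

With probability $1-o(1)$, a good setting exists. Indeed, divide a region into $\lceil\log N\rceil$ disjoint intervals of length $\lambda$. Except with probability $2/N$, one has at least $\lambda/2$ ones and one has at most $\lambda/2$. Sliding from one to the other changes the count by at most one per step, so some interval has exactly $\lambda/2$ ones.

Also with probability $1-o(1)$, the $L$ main tables satisfy the hypothesis of Lemma 4. In the planted case we henceforth fix a secret with both properties.

*Requests.* A *request* specifies for each of the $d$ arguments of $P$ either a table or a particular variable. The tables must be distinct. At most one particular variable is allowed, and it must lie outside these tables.

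We serve a request by scanning unused entries of the sequence until a tuple matches. Each entry matches with probability at least
$$\lambda^{d-1}/N^d\ge\frac1{N(\log N)^{3d}}.$$
A scan of $N^2$ entries therefore fails with probability at most $e^{-\sqrt N}$ for large $N$. In the matching entry, the indices in the specified tables are independent and uniform. For now we assume an unlimited supply of entries.

*Trials.* A *trial* draws $y$ with probability $v_y$ and chooses one of the $J$ terms of (3) uniformly. It produces an address $i$ and a weight $W\in[0,2\Lambda]$ as described next. It then accepts $(i,y)$ with probability $W/(2\Lambda)$. Address coordinates that no request supplies are drawn uniformly.

For the first term, make one request for each $\ell\in[M]$. It names the tables of $z_\ell$ and of the first $d-1$ gates of $g_\ell$. The outputs determine $\tilde z$. Set $W=\varphi_y(\tilde z)$.

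For the term $(k,p)$, proceed as follows.

1. Request the probe that defines $I_{k,p}$, using the zero variable for a constant entry. This fixes the address on a set $Q$ of at most $d$ positions of zone $k$. The output determines a value $I$ for $I_{k,p}$.
2. Draw $U\subseteq[L]$ uniformly. If $\widehat{F_{k,p}}(U)=0$, set $Y=0$ and go to step 5.
3. Otherwise $|U\setminus Q|\ge2d^2$ by Claim 2. Partition $U$ as follows. Put each position of $U\cap Q$ into its own part, together with $d_0-1$ positions of $U\setminus Q$. At least $d^2$ positions remain. Write their number as $qd_0-r$ with $0\le r<d_0\le q$. Divide them into $r$ parts of size $d_0-1$ and $q-r$ parts of size $d_0$.
4. Make one request for each part, placing the part in the arguments $U_0$. A position of $Q$ is specified by the variable already chosen for it, and any other position by its table. A part of size $d_0-1$ is completed by the zero variable. The arguments outside $U_0$ name distinct auxiliary tables, and their indices are discarded. Set
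$$Y=2^L\,\widehat{F_{k,p}}(U)\prod_{\text{parts}}\frac{(-1)^{\text{output}}}{\theta}.$$
5. Set $W=I\cdot(\Lambda+\mathbf 1[y=-1]\,Y)$.

There are at most $L$ parts and $|F_{k,p}|\le1$. Thus $|Y|\le\Lambda$, as required.

**Claim 3.** *For a planted sequence and a good setting, an accepted pair $(i,y)$ has distribution (2). For a random sequence and any setting, an accepted pair has $y$ independent of $i$, with $\Pr[y=1]=v$.*

Each address coordinate is drawn exactly once, uniformly from its table. Before acceptance, $i$ is therefore uniform and independent of $y$, of the chosen term, and of $U$.

In the planted case, the computed values of $\tilde z$ and $I$ are those of $x(i)$. Conditional on $i$ and $U$, the bits drawn from the auxiliary tables are independent and fair. By minimality of $U_0$, the quantity $(-1)^{\text{output}}$ for a part has conditional mean $\theta\chi_{\text{part}}(x(i))$. Different parts are conditionally independent, so
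$$\mathbb E[Y\mid i,U]=2^L\,\widehat{F_{k,p}}(U)\,\chi_U(x(i)).$$
Averaging over $U$ gives $\mathbb E[Y\mid i]=F_{k,p}(x(i))$. Averaging over the terms then gives $\mathbb E[W\mid i,y]=H_y(x(i))/J$. This proves the first assertion.

In the random case, all outputs are independent fair bits, independent of $i$. For the first term, the mean of $W$ is the uniform mean of $\varphi_y$. This is the same for both labels because $\psi$ has mean zero. For every other term, $Y$ has mean zero and $W$ has mean $\Lambda/2$. The acceptance probability thus depends neither on $i$ nor on $y$, and the claim follows.

*The planted environment.* A uniform address is not open with probability at least $1/4$, and $H_y\ge\Lambda$ there. Hence
$$\Lambda/4\le Z\le2\Lambda J=2^{O(B)}.$$
In a good setting, a trial is accepted with probability $Z/(2\Lambda J)\ge1/(8J)$.

Lemma 4 turns accepted pairs into examples with $\lambda\le n\le N^{w+1}$ cues. Their distribution is within $4\cdot2^{-T}=N^{-\omega(1)}$ of a two-stage environment with
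$$\mathrm{opt}\ge v+2^{-O(B)}\ge v+2^{-(\log n)^\gamma}.$$

*The distinguisher.* For each setting, start at the beginning of the sequence and run the learner for at most $n^{C'}$ steps on generated examples. Test its rule on $n^{C'}$ further examples. The run *passes* if the observed accuracy is at least $v+n^{-C}/2$. Answer "planted" if some run passes.

Allow $N$ trials per example and $N^2$ entries per request. Make random choices with rational probabilities exactly, by rejection sampling with at most $N$ attempts. A run that exceeds any of these limits does not pass.

A trial makes at most $L+1$ requests. Each run therefore reads at most
$$2N^{(w+1)C'}\cdot N\cdot(L+1)\cdot N^2\le N^\kappa$$
entries. All Fourier coefficients can be computed in time polynomial in $2^L$ and $T$. Thus the distinguisher runs in polynomial time.

For a random sequence, every rule has accuracy at most $v$ by Claim 3. Hoeffding's inequality shows that a given run passes with probability at most $e^{-n/2}$. By a union bound over the settings, the answer is "planted" with probability $o(1)$.

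For a planted sequence, fix a good setting. This choice depends only on the secret. The corresponding run exceeds a limit with probability $o(1)$. Its examples are jointly within distance $o(1)$ of independent examples from the environment above. By the learner's guarantee and Hoeffding's inequality, the run passes with probability at least $2/3-o(1)$.

The advantage is at least $2/3-o(1)$, contradicting the assumption. □

The theorem applies directly to the two models of Proposition 1.

**Corollary 6.** *Under the Local Generator Assumption, no algorithm running in time polynomial in $n$ and $1/\varepsilon$ finds, under every distribution and with probability at least $2/3$, a rule within $\varepsilon$ of the optimal accuracy for either of the following models:*

1. *probabilistic decision lists, even with all probabilities in $\{0,v,1\}$;*
2. *mixtures, with weights $v$ and $1-v$, of two error-free lexicographic strategies with cue inversion.*

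*Here $v\in[1/2,1)$ is any fixed rational number. The same holds for estimating the label probabilities with mean absolute error $\varepsilon$.*

*Proof.* Apply Proposition 1 to the environments in the proof of Theorem 5, taking $C=1$ and $\varepsilon=1/n$. Their first-stage cues discriminate in only one direction, so the rules with probability $1-v$ never fire and can be omitted. An estimate with mean absolute error $\varepsilon/2$, thresholded at $1/2$, gives a rule within $\varepsilon$ of the optimum. □

We also obtain an average-case lower bound for the optimization problem of Schmitt and Martignon (2006).

**Corollary 7.** *Assume the Local Generator Assumption, and fix $v$ and $\gamma$ as in Theorem 5. No polynomial-time algorithm, given $n^3$ examples from an arbitrary two-stage environment with parameter $v$, finds with probability at least $3/4$ a permutation whose number of errors on these examples is at most $1+2^{-(\log n)^\gamma}$ times the minimum.*

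*Proof.* Let $\varepsilon=2^{-(\log n)^\gamma}$ and suppose that $\mathrm{opt}\ge v+\varepsilon$. With probability $1-o(1)$, the observed and true error rates of all $n!$ strategies differ by at most $n^{-1/2}$. For large $n$, the returned strategy then has true error at most
$$(1+\varepsilon)(1-v-\varepsilon+n^{-1/2})+n^{-1/2}\le1-v-\varepsilon/2+3n^{-1/2}\le1-v-1/n.$$
This contradicts Theorem 5. □

# 5 Heuristics Based on Cue Statistics

A *statistical query* is a function $q(a,b,y)$ with values in $[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of its expectation (Kearns, 1998). Validities, conditional validities, and cue correlations are all computed from such expectations. For this kind of access we need neither an assumption nor a bound on running time.

**Theorem 8.** *Fix $v\in[1/2,1)$, $\gamma\in(0,1)$, and an integer $C\ge1$. For infinitely many $n$, the following holds for every algorithm that makes at most $n^C$ statistical queries with tolerance $n^{-C}$. There are a two-stage environment with parameter $v$ and $\mathrm{opt}\ge v+2^{-(\log n)^\gamma}$, and valid answers, for which the algorithm's rule has accuracy at most $v+n^{-C}$ with probability $1-o(1)$.*

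*Proof.* Let $\lambda$ be large and even. Apply Section 3 with
$$w=\lceil4/\gamma\rceil,\qquad \Delta=3C(w+1),\qquad B=\lceil(\log\lambda)^{\gamma/2}\rceil.$$
Use $\Delta+1$ gates and $g^*=0$. Then $n\le\lambda^{w+1}$. Write $\chi(g)=(-1)^{\sum_jg_j}$ and put
$$H_y(z,g)=1-\chi(g)\big(1-\varphi_1(z)\big)+\mathbf 1[g=0]\big(\varphi_y(z)-\varphi_1(z)\big).$$

This pair is admissible and takes values in $[0,2]$. Moreover, $H_y-1$ is $\Delta$-free. Every Fourier set of its first term contains all gates, and its second term is either zero or $-\mathbf 1[g=0]\psi(z)$.

Identify each table index with a pair $(j,r)\in[\lambda/2]\times\{0,1\}$. Let table $\ell$ contain $r\oplus\sigma_\ell(j)$ at this index, where the $\sigma_\ell(j)$ are independent fair bits. A uniform address gives a uniform $x$, so $Z=1$. For every $\sigma$, Lemma 4 provides an environment with the required optimum, within distance $2^{-T}$ of (2).

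We compare (2) with the *reference distribution*, in which the address is uniform and $y$ is independent of it with $\Pr[y=1]=v$. Fix a query $q$, regarded as a function of $i$ and $y$. Its two expectations differ by $\sum_yv_yD_y$, where
$$D_y=\sum_{|U|>\Delta}\widehat{H_y}(U)\Big(\frac2\lambda\Big)^{|U|}\sum_{j_U}q_{y,U}(j_U)\prod_{\ell\in U}(-1)^{\sigma_\ell(j_\ell)}.$$
Here $q_{y,U}(j_U)\in[-1,1]$ is the mean of $q(i,y)\chi_U(r)$ conditional on the indices $j_\ell$ with $\ell\in U$.

As functions of $\sigma$, the products for different pairs $(U,j_U)$ are orthonormal. Consequently,
$$\mathbb E_\sigma[D_y^2]\le\Big(\frac2\lambda\Big)^{\Delta+1}\sum_{U\ne\emptyset}\widehat{H_y}(U)^2\le\Big(\frac2\lambda\Big)^{\Delta+1}.$$
By convexity and Markov's inequality, the two expectations differ by more than $n^{-C}/2$ with probability at most $4n^{2C}(2/\lambda)^{\Delta+1}$.

Fix the algorithm's random choices and answer all queries from the reference distribution. Its queries and its output $h$ are then independent of $\sigma$. Add $\mathbf 1[h(a,b)=y]$ as a final query.

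By a union bound, for all but an $O(1/\lambda)$ fraction of the $\sigma$, every one of these queries has a difference of at most $n^{-C}/2$. Since $2\cdot2^{-T}\le n^{-C}/2$, the answers are then valid for the environment. Under the reference distribution, $h$ has accuracy at most $v$. Its accuracy in the environment is therefore at most $v+n^{-C}$.

Averaging over the random choices yields one $\sigma$ for which this holds with probability $1-o(1)$. On the remaining runs, invalid answers may be replaced by exact ones. □

# 6 Greedy Learning of Cue Permutations

We now give two cases in which a greedy method learns under every distribution. The first is the argument of Kearns and Schapire (1994), restated for paired comparisons. In the second, each pair comes with two labels $y,y'$ that are independent given the pair.

Suppose that some cues have already been placed. For an unplaced cue $c$, let $R_c$ be the set of pairs discriminated by $c$ and by no placed cue. On $R_c$ define
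$$e_c(a,b)=(b_c-a_c)\,\mathbb E[y\mid a,b].$$
In the descending case, the *score* of $c$ is $\mathbb E[e_c\mid R_c]$. With two labels, it is
$$\mathbb E[e_c\mid R_c]-\sqrt{\mathbb E[e_c^2\mid R_c]}.$$
The second moment is observable because it equals $\mathbb E[yy'\mid R_c]$.

**Algorithm 1.** Repeat the following until all cues are placed.

1. For each unplaced $c$, estimate $\Pr[R_c]$ to within $\varepsilon/(8n)$.
2. If some estimate is at most $3\varepsilon/(8n)$, place that cue next.
3. Otherwise estimate all scores to within $\varepsilon/2$, and place a cue with the highest estimate next.

**Theorem 9.** *With probability at least $1-\delta$, and in time polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$, Algorithm 1 returns a permutation of accuracy at least $\mathrm{opt}-\varepsilon$ in each of the following cases:*

1. *the environment is descending;*
2. *the environment is any lexicographic environment, and every pair has two independent labels.*

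*Proof.* Whenever step 3 is reached, every $R_c$ has probability at least $\varepsilon/(4n)$. Polynomially many fresh examples per round therefore give all estimates with the required confidence.

Placing $c$ fixes the predictions on $R_c$. Compared with the optimal rule, this loses
$$\Pr[R_c]\cdot\tfrac12\,\mathbb E\big[\,|e_c|-e_c\ \big|\ R_c\big].$$
All applications of step 2 together lose at most $\varepsilon/2$.

For step 3, let $c^*$ be the first unplaced cue in the hidden order. It is the deciding cue throughout $R_{c^*}$. Hence $e_{c^*}$ is the constant $e^*=2\nu(c^*)-1\ge0$.

In case 1, the chosen cue $c$ has score at least $e^*-\varepsilon$. Every pair in $R_c$ is decided by an unplaced cue, so $|e_c|\le e^*$.

In case 2, $c^*$ has score zero, so the chosen cue has score at least $-\varepsilon$. Also, the mean of $|e_c|$ is at most the square root of the mean of $e_c^2$.

In both cases, the loss is at most $\Pr[R_c]\,\varepsilon/2$. The sets removed in different rounds are disjoint, so these losses sum to at most $\varepsilon/2$. □

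# 7 Open Questions

Our lower bounds exclude running times polynomial in $n$ and $1/\varepsilon$. They do not exclude an exponent that grows as $\varepsilon$ decreases.

- Can all lexicographic environments be learned in polynomial time for each fixed $\varepsilon$?

The assumption concerns only polynomial time, and so does our conclusion.

- Is there a quasi-polynomial learning algorithm for probabilistic decision lists?

In many experiments, the two objects are drawn independently from one reference class. Lemma 4 does not produce such distributions.

- Are lexicographic environments efficiently learnable under this restriction?

# 8 Conclusions

An environment can be perfectly suited to one-reason decision making and still hide the order of its reasons. Under the Local Generator Assumption, this happens as soon as a stage of slightly fallible cues precedes a stage of infallible ones. It follows that probabilistic decision lists are not distribution-free learnable in polynomial time. For methods based on polynomially many cue statistics of inverse-polynomial precision, the conclusion is unconditional.

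Reversing the two stages makes the problem easy, and so does a second judgment of each pair. The requirement that the best cues come first is thus more than a way of ranking them: it guarantees that a good ranking can be found efficiently.
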